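# A Sharp Convergence Threshold for the Adaptive Multi-step Levenberg-Marquardt Method under a Hölderian Gradient Error Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine when the error bound $c\cdot dist(x,X^*)\le\|J(x)^TF(x)\|^\gamma$ forces the adaptive multi-step Levenberg-Marquardt (LM) method with parameter $\lambda_k=\mu_k\|J_k^TF_k\|^\delta$, $\delta\in(0,1]$, to converge to a single solution. For systems with a bounded and Lipschitz continuous Jacobian, the threshold is $\gamma^*=\max\{1/4,(2+\delta)/10\}$. If $\gamma>\gamma^*$, every nonterminating run that starts sufficiently near a solution where the bound holds has finite length and converges to a solution. If $\gamma\le\gamma^*$, then in every dimension $n\ge4$ there is a system with an open set of starting points whose iterates remain bounded, approach the solution set, and do not converge. We also find the threshold for $\lambda_k=\mu_k\|F_k\|^\eta$, $\eta\in[1,2)$. No parameter rule guarantees convergence at order $1/4$ for a monotone LM method with bounded Jacobian reuse, even on $C^\infty$ systems.**

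***Index Terms*—adaptive multi-step LM method, nonlinear equations, Hölderian local error bound, convergence of iterates.**

## I. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$. We study the system

$$F(x)=0, \tag{1}$$

whose solution set $X^*$ is assumed to be nonempty. We use the Euclidean norm and its induced matrix norm, and write $F_k=F(x_k)$, $J_k=J(x_k)$ and $\phi=\frac12\|F\|^2$. The closed ball with center $x^*$ and radius $b$ is $N(x^*,b)$.

### A. Related Works

Yamashita and Fukushima [11] showed that a local error bound can replace nonsingularity in the local theory of the LM method. Behling, Gonçalves and Santos [3] used an error bound on the gradient $J^TF$ instead of the residual. Fan, Huang and Pan [6] introduced the adaptive multi-step method, in which a ratio test decides whether a Jacobian is used again. Zeng and Zhou [12] equipped it with a gradient-based parameter and studied it under the Hölderian condition

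$$c\cdot dist(x,X^*)\le\|J(x)^TF(x)\|^\gamma,\qquad \gamma\in(0,1]. \tag{2}$$

For Hölderian bounds on the residual, superlinear convergence is known when the order is sufficiently high [2], [10]. Ahookhosh et al. [2] also proved local convergence under a Łojasiewicz gradient inequality for $\phi$, provided that the exponent in the LM parameter is sufficiently small; see also Jin [7].

For general objective functions, gradient bounds of order $\gamma>1/2$ are used in [8], [9]. In particular, [8, Proposition 2.2] derives from such a bound a Łojasiewicz inequality with exponent $1/(2\gamma)$, which is useful only when $\gamma>1/2$.

### B. Motivation

Theorem 3.1 of [12] asserts superlinear convergence to a solution for every $\gamma\in(0,1]$. However, its proof applies (2) with exponent one, for instance in inequalities (45), (67) and (74) of that paper. The asserted rate fails for $F(x)=x^2$, where $\gamma=1/3$ and positive iterates satisfy $x_{k+1}\ge x_k/2$.

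This leaves a more basic question, since iterates can approach a nonisolated solution set while travelling along it forever. *For which pairs $(\gamma,\delta)$ does (2) force the iterates to converge at all?*

We answer it for the family

$$\lambda_k=\mu_k\|F_k\|^\eta\|J_k^TF_k\|^\delta,\qquad \eta,\delta\ge0,\quad 2\eta+3\delta<4, \tag{3}$$

which contains the rule of [12] and, apart from its endpoint $\eta=2$, the rule of [6]. Over the class of systems with a bounded and Lipschitz continuous Jacobian in any dimension $n\ge4$, local convergence is guaranteed if and only if

$$\gamma>\gamma^*:=\max\left\{\frac14,\ \frac{2+\delta}{10-2\eta}\right\}. \tag{4}$$

The restriction in (3) says exactly that $\gamma^*<1/3$. Table I lists the main cases. To our knowledge, these thresholds have not been identified before.

TABLE I. THRESHOLDS FOR CONVERGENCE OF THE ITERATES

| LM parameter | Range | $\gamma^*$ |
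|---|---|---|
| $\mu_k\lVert J_k^TF_k\rVert^\delta$ | $0<\delta\le1/2$ | $1/4$ |
| $\mu_k\lVert J_k^TF_k\rVert^\delta$ | $1/2<\delta\le1$ | $(2+\delta)/10$ |
| $\mu_k\lVert F_k\rVert^\eta$ | $1\le\eta<2$ | $1/(5-\eta)$ |

The two terms in (4) have different causes. At order $1/4$, the function $\phi$ can have a spiral valley, which we obtain by adapting the classical examples of Curry [4] and Absil, Mahony and Andrews [1]. The second term comes from the LM step itself. Rapid rotation of the vector $F/\|F\|$ changes $J^TJ$ without changing $\phi$, and can drive the iterates in directions along which $\phi$ is constant.

Section II states the algorithm and its global convergence property. Section III proves convergence above the threshold. Section IV constructs the counterexamples, and Section V concludes.

## II. The adaptive multi-step LM algorithm and its global convergence

Let $G_k$ be the most recently evaluated Jacobian. For a trial step $d_k$, put

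$$Ared_k=\|F_k\|^2-\|F(x_k+d_k)\|^2,\qquad Pred_k=\|F_k\|^2-\|F_k+G_kd_k\|^2,$$

and $r_k=Ared_k/Pred_k$. The following is the method of [6], [12] with rule (3) and zero stopping tolerance. As in [12, (15) and (18)], the LM parameter is frozen while a Jacobian is reused.

**Algorithm 1.**

*Step 0.* Choose $x_1\in\mathbb R^n$, $m_1>1>m_2>0$, $\mu_1\ge\mu_0>0$, $0<p_0<p_1<p_2<p_3<1$, an integer $t\ge1$, and $\eta,\delta$ as in (3). Set $k=i=1$.

*Step 1.* Set $k_i=k$, $s=1$ and $G_k=J_k$. Compute $\lambda_k$ from (3).

*Step 2.* Stop if $G_k^TF_k=0$. Otherwise find $d_k$ from

$$(G_k^TG_k+\lambda_kI)d_k=-G_k^TF_k. \tag{5}$$

*Step 3.* Set $x_{k+1}=x_k+d_k$ if $r_k\ge p_0$, and $x_{k+1}=x_k$ otherwise. Set

$$\mu_{k+1}=\begin{cases}m_1\mu_k,&r_k<p_1,\\ \mu_k,&p_1\le r_k\le p_3,\\ \max\{m_2\mu_k,\mu_0\},&r_k>p_3.\end{cases} \tag{6}$$

*Step 4.* If $r_k\ge p_2$ and $s<t$, set $G_{k+1}=G_k$ and $\lambda_{k+1}=\lambda_k$, increase $k$ and $s$ by one, and go to Step 2. Otherwise increase $k$ and $i$ by one and go to Step 1.

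We call the iterations $k_i,\dots,k_{i+1}-1$ the $i$th *block*. A block has at most $t$ iterations, and a rejected step ends it. In Sections II and III we consider runs that do not stop.

**Assumption 2.1.** There are $\kappa_h,\kappa_b>0$ such that $\|J(x)-J(y)\|\le\kappa_h\|x-y\|$ and $\|J(x)\|\le\kappa_b$ for all $x,y\in\mathbb R^n$.

This assumption gives

$$\|F(y)-F(x)-J(x)(y-x)\|\le\kappa_h\|y-x\|^2. \tag{7}$$

From (5) we also have

$$Pred_k=\|G_kd_k\|^2+2\lambda_k\|d_k\|^2\ge\frac{\|G_k^TF_k\|^2}{\kappa_b^2+\lambda_k}. \tag{8}$$

In particular, $\|F_k\|$ is nonincreasing. The next result is of a standard kind [6], [12]. We include a proof that covers rule (3).

**Theorem 2.1:** Under Assumption 2.1, $\liminf_{i\to\infty}\|J_{k_i}^TF_{k_i}\|=0$.

*Proof:* Suppose that $\|J_{k_i}^TF_{k_i}\|\ge\tau>0$ for all $i$. Then $\lambda_{k_i}/\mu_{k_i}$ lies between two positive constants.

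In a block with parameter $\lambda$, every step has norm at most $\kappa_b\|F_1\|/\lambda$. Hence $\|J_k-G_k\|$ and $\|F_k-F_{k_i}\|$ are $O(\lambda^{-1})$ throughout the block. For large $\lambda$ it follows that $\|G_k^TF_k\|\ge\tau/2$, and (7) and (8) give

$$Pred_k\ge\frac{\tau^2}{4(\kappa_b^2+\lambda)},\qquad |Ared_k-Pred_k|=O(\lambda^{-2}).$$

Thus $r_k>p_3$ throughout every block for which $\mu_{k_i}$ is sufficiently large. Any other block multiplies $\mu$ by at most $m_1^t$. Therefore $\{\mu_{k_i}\}$ and $\{\lambda_{k_i}\}$ are bounded.

By (6), infinitely many blocks must then begin with an accepted step. By (8), each such step reduces $\|F\|^2$ by at least a fixed positive amount, which is impossible. ■

## III. Local convergence above the threshold

**Assumption 3.1.** There are $x^*\in X^*$, $\gamma\in(0,1]$, $\kappa_l>0$ and $b\in(0,1)$ such that

$$\kappa_l\cdot dist(x,X^*)\le\|J(x)^TF(x)\|^\gamma,\qquad\forall x\in N(x^*,b). \tag{9}$$

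Define

$$q=\max\{3,1/\gamma\},\qquad \alpha=\min\left\{\frac{4-q}{2},\ \frac{10-2\eta-(2+\delta)q}{4}\right\}. \tag{10}$$

Since $\gamma^*<1/3$, we have $\alpha>0$ if and only if $\gamma>\gamma^*$. In this section, $c$ and $C$ are positive constants that depend only on the constants in the assumptions and in the algorithm. They may change from line to line.

We first bound the gradient below in terms of the residual. We then bound the predicted reduction, and finally the length of a block. No upper bound on $\mu_k$ is needed.

**Lemma 3.1:** Under Assumptions 2.1 and 3.1,

$$\|J(x)^TF(x)\|\ge c\|F(x)\|^{q/2},\qquad\forall x\in N(x^*,b). \tag{11}$$

*Proof:* Write $f=\|F(x)\|$, $g=\|J(x)^TF(x)\|$ and $\ell=dist(x,X^*)<1$. By (9), $g\ge c\ell^q$.

Let $\bar x$ be a solution nearest to $x$. By (7), $\|F(x)+J(x)(\bar x-x)\|\le\kappa_h\ell^2$. Taking the inner product with $F(x)$ gives

$$f^2\le g\ell+\kappa_hf\ell^2.$$

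If $f\le2\kappa_h\ell^2$, then $g\ge c\ell^q\ge cf^{q/2}$. Otherwise $f^2\le2g\ell\le Cg^{1+1/q}$, so $g\ge cf^{2q/(q+1)}$. This also implies (11), because $2q/(q+1)\le q/2$ and $f\le\kappa_b$. ■

The constant $\kappa_b^2$ in the denominator of (8) is too large for our purpose. The next lemma replaces it by the residual norm. Its proof compares the LM step with a proximal point, an idea familiar from the analysis of prox-linear methods [5].

**Lemma 3.2:** Let Assumptions 2.1 and 3.1 hold. If $x_{k_i}\in N(x^*,b/2)$ and $\|F_{k_i}\|\le\kappa_hb^2$, then

$$Pred_{k_i}\ge\frac{c\|F_{k_i}\|^q}{\max\{\lambda_{k_i},\|F_{k_i}\|\}}. \tag{12}$$

*Proof:* Put $x=x_{k_i}$, $f=\|F(x)\|$, $\lambda=\lambda_{k_i}$ and $M=2\lambda+6\kappa_hf$. Let $\bar d$ be a global minimizer of $\|F(x+d)\|^2+M\|d\|^2$. Set $z=x+\bar d$ and $A=f^2-\|F(z)\|^2$. Then

$$J(z)^TF(z)=-M\bar d,\qquad A\ge M\|\bar d\|^2,\qquad \|\bar d\|^2\le\frac{f}{6\kappa_h}.$$

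The last inequality shows that $z\in N(x^*,b)$. By (7),

$$\begin{aligned}\|F(x)+J(x)\bar d\|^2+\lambda\|\bar d\|^2&\le(\|F(z)\|+\kappa_h\|\bar d\|^2)^2+\lambda\|\bar d\|^2\\&\le\|F(z)\|^2+(3\kappa_hf+\lambda)\|\bar d\|^2\\&\le f^2-A/2.\end{aligned}$$

The step $d_{k_i}$ minimizes $\|F(x)+J(x)d\|^2+\lambda\|d\|^2$, so $Pred_{k_i}\ge A/2$.

If $\|F(z)\|\ge f/2$, Lemma 3.1 gives $A\ge\|J(z)^TF(z)\|^2/M\ge cf^q/M$. Otherwise $A\ge3f^2/4\ge cf^{q-1}$. Both cases yield (12). ■

**Lemma 3.3:** Suppose that the conditions of Lemma 3.2 hold and $\gamma>\gamma^*$. Then

$$L_i:=\sum_{k=k_i}^{k_{i+1}-1}\|x_{k+1}-x_k\|\le C\left(\|F_{k_i}\|^\alpha-\|F_{k_{i+1}}\|^\alpha\right). \tag{13}$$

*Proof:* If the first step of the block is rejected, then $L_i=0$. Otherwise put $f=\|F_{k_i}\|$, $\lambda=\lambda_{k_i}$ and $D=f^2-\|F_{k_{i+1}}\|^2$.

By (8), every accepted step of the block satisfies $Ared_k\ge2p_0\lambda\|d_k\|^2$. The Cauchy-Schwarz inequality gives $L_i^2\le tD/(2p_0\lambda)$. Moreover, $D\ge p_0Pred_{k_i}$. Hence, by (12),

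$$L_i\le\frac{CD}{\sqrt{\lambda D}}\le CDf^{-q/2}\max\{1,f/\lambda\}^{1/2}.$$

From (3), (11) and $\mu_{k_i}\ge\mu_0$ we obtain $\lambda\ge cf^{\eta+q\delta/2}$. Since

$$\alpha-2=-\frac q2-\frac12\max\left\{0,\ \eta+\frac{q\delta}2-1\right\},$$

it follows that $L_i\le CDf^{\alpha-2}$. Concavity of $s\mapsto s^{\alpha/2}$ gives $\frac\alpha2Df^{\alpha-2}\le f^\alpha-\|F_{k_{i+1}}\|^\alpha$, which proves (13). ■

**Theorem 3.1:** Let Assumptions 2.1 and 3.1 hold with $\gamma>\gamma^*$. There are $\varepsilon_0,C>0$ with the following property. If a nonterminating run of Algorithm 1 satisfies $x_{k_j}\in N(x^*,b/4)$ and $\|F_{k_j}\|\le\varepsilon_0$ for some $j$, then

$$\sum_{k\ge k_j}\|x_{k+1}-x_k\|\le C\|F_{k_j}\|^\alpha, \tag{14}$$

and $\{x_k\}$ converges to a solution of (1). In particular, this holds whenever $x_1$ is sufficiently close to $x^*$.

*Proof:* Take $C$ from (13), and choose $\varepsilon_0\le\kappa_hb^2$ with $C\varepsilon_0^\alpha\le b/4$.

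Suppose that $x_{k_j},\dots,x_{k_i}\in N(x^*,b/2)$. Summing (13) gives $L_j+\dots+L_i\le C\|F_{k_j}\|^\alpha\le b/4$. Hence the iterates up to $x_{k_{i+1}}$ also lie in $N(x^*,b/2)$. Induction proves (14).

Thus $x_k\to\hat x$ for some $\hat x\in N(x^*,b/2)$. Theorem 2.1 gives $J(\hat x)^TF(\hat x)=0$, and (9) gives $\hat x\in X^*$. ■

## IV. Counterexamples at the threshold

On a fixed ball, (9) for one order implies (9) for every smaller order. It is therefore enough to treat $\gamma=\gamma^*$.

**Theorem 4.1:** Fix $n\ge4$ and any admissible parameters in Algorithm 1. There is a map $F$ satisfying Assumptions 2.1 and 3.1 with $\gamma=\gamma^*$ and $b=1/8$, and an open set $\Omega$ whose closure contains $x^*$, with the following property. Every run with $x_1\in\Omega$ is nonterminating, remains in $N(x^*,b/4)$, satisfies $dist(x_k,X^*)\to0$, and does not converge.

We use Problem 1 below when $\eta+2\delta\le1$, which is the case $\gamma^*=1/4$. We use Problem 2 otherwise.

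Two reductions apply to both problems. First, the dimension can be increased by adding unused variables and zero components. Second, it suffices to construct $F$ with a locally Lipschitz Jacobian. We then multiply it by a smooth compactly supported function equal to one on $N(x^*,1)$. This gives Assumption 2.1, removes no zeros, and does not affect the runs considered below.

### A. A construction that gives the error bound

Let $h$ be the even function given for $s\ge0$ by

$$h(s)=\begin{cases}1,&0\le s\le1,\\1-(s-1)^2/2,&1\le s\le2,\\(3-s)^2/2,&2\le s\le3,\\0,&s\ge3.\end{cases}$$

Its derivative is Lipschitz continuous, and $sh'(s)\le0$.

Write $x=(\xi,y)$ with $y\in\mathbb R$. Let $w=w(\xi)\ge0$ be continuously differentiable, and let $\kappa(w)\ge0$ be a smooth nondecreasing function of $w\ge0$. Define

$$\psi(\xi,y)=\left(w^2+\kappa(w)y^2\right)h(y/w)\quad\text{if }w>0, \tag{15}$$

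and $\psi=0$ if $w=0$. The extra variable $y$ places a zero of $\psi$ within distance $3w$ of every point.

**Lemma 4.1:** Let $F$ be continuously differentiable with $\|F\|=\psi$. Suppose that $w^3\|\nabla w\|\ge cw^q$ on a ball, where $c>0$ and $q\ge3$. Then (9) holds on that ball with $\gamma=1/q$.

*Proof:* We need only consider $|y|<3w$. There $J^TF=\psi\nabla\psi$ and $dist(x,X^*)\le\ell:=3w-|y|$. Put $s=y/w$.

If $|s|\le2$, then $h(s)\ge1/2$. Hence $\psi\ge w^2/2$ and $\partial\psi/\partial w\ge2wh(s)\ge w$. It follows that

$$\|J^TF\|\ge\tfrac12w^3\|\nabla w\|\ge\tfrac c2(\ell/3)^q.$$

If $2\le|s|<3$, then $\psi=(1+\kappa s^2)\ell^2/2$ and $\ell\le w$. Hence

$$|\partial\psi/\partial y|=(1+\kappa s^2)\ell-\kappa|s|\ell^2/w\ge\ell.$$

Thus $\|J^TF\|\ge\ell^3/2$, which suffices because $\ell$ is bounded and $q\ge3$. ■

### B. A spiral valley at order 1/4

Let $\xi\in\mathbb R^2$ have polar angle $\vartheta$, and let $R=1/100$. For $\|\xi\|>R$ put

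$$\rho=\frac1{\|\xi\|-R},\qquad\Phi=e^{\rho/4}\left(2+\sin(\rho-\vartheta)\right),\qquad w=e^{-\Phi}.$$

Put $w=0$ for $\|\xi\|\le R$. Since $\Phi\ge e^{\rho/4}$, all derivatives of $w$ tend to zero at the circle $\|\xi\|=R$. Hence $w\in C^\infty$.

We have $\Phi_\rho+\Phi_\vartheta=\Phi/4$. Therefore, for $R<\|\xi\|\le1/6$,

$$\|\nabla\Phi\|^2=\rho^4\Phi_\rho^2+\|\xi\|^{-2}\Phi_\vartheta^2\ge18(\Phi_\rho+\Phi_\vartheta)^2\ge\Phi^2. \tag{16}$$

In particular, $\|\nabla w\|\ge w$ for $\|\xi\|\le1/6$.

**Lemma 4.2:** Suppose that $\|\xi^i\|>R$, $\Phi(\xi^i)\to\infty$, and

$$\|\xi^{i+1}-\xi^i\|\le t/\Phi(\xi^i),\qquad\Phi(\xi^j)\ge\Phi(\xi^i)-1\quad(j\ge i).$$

Then $\{\xi^i\}$ does not converge.

*Proof:* The corresponding values $\rho_i$ tend to infinity. Since the steps are at most $te^{-\rho_i/4}$, we have $\rho_{i+1}-\rho_i\to0$.

Suppose that the sequence converges. Its polar angles can then be chosen to converge to some $\vartheta^*$. For a large integer $l$, let $i\le j$ be the first indices with

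$$\rho_i\ge\vartheta^*+2\pi l+\pi/2,\qquad\rho_j\ge\vartheta^*+2\pi l+3\pi/2.$$

Both overshoots tend to zero as $l\to\infty$. Hence $\Phi(\xi^j)/\Phi(\xi^i)\to e^{\pi/4}/3<1$. This contradicts $\Phi(\xi^j)\ge\Phi(\xi^i)-1$ and $\Phi(\xi^i)\to\infty$. ■

**Problem 1.** Use this $w$ and the constant $\kappa=\min\{1,\mu_0/(4t)\}$ in (15). Set $F=(\psi,0,0)^T$ and $x^*=(R,0,0)^T$.

*Proof of Theorem 4.1 when $\eta+2\delta\le1$:* As a function of $(w,y)$, $\psi$ has first derivatives of size $O(w)$ and essentially bounded second derivatives. Thus $J$ is locally Lipschitz. Lemma 4.1 gives (9) with $\gamma=1/4$ and $b=1/8$.

For large $M$, consider the open set

$$\Omega_M=\{(\xi,y):\|\xi\|>R,\ \Phi(\xi)>M,\ |y|<w(\xi)\}.$$

Its closure contains $x^*$. As $M\to\infty$ it shrinks to the circle $\|\xi\|=R$, $y=0$, so we may assume $\Omega_{M-1}\subset N(x^*,b/4)$. On $\Omega_{M-1}$ we have, by (16),

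$$w^2\le\psi=w^2+\kappa y^2\le2w^2\le1,\qquad\|\nabla\psi\|\ge\psi\Phi\ge\psi. \tag{17}$$

Let a block start at $x=(\xi,y)\in\Omega_{M-1}$. By (17), its parameter satisfies $\lambda\ge\mu_0\psi(x)^{\eta+2\delta}\ge\mu_0\psi(x)$. Its steps are

$$d_k=-\frac{\psi(x_k)}{\|\nabla\psi(x)\|^2+\lambda}\nabla\psi(x),\qquad0\le\psi(x_k)\le\psi(x).$$

Hence each iterate $x'=(\xi',y')$ produced by the block satisfies

$$x'=x-\tau\nabla\psi(x),\qquad0\le\tau\le t/\mu_0,\qquad\|x'-x\|\le t/\Phi(\xi). \tag{18}$$

Thus $y'=(1-2\kappa\tau)y$ with $2\kappa\tau\le1/2$, and $\|\xi'-\xi\|=2\tau w(\xi)\|\nabla w(\xi)\|$. For large $M$ we have $\|\nabla w\|^2\le\kappa$ on the segment $[\xi,\xi']$. Therefore

$$w(\xi')\ge(1-2\kappa\tau)w(\xi)>|y'|.$$

Now let $x_1\in\Omega_M$. As long as $|y|<w$ is preserved, monotonicity of $\psi(x_k)$ gives $w(\xi_l)^2\le2w(\xi_k)^2$ for $l\ge k$, and so

$$\Phi(\xi_l)\ge\Phi(\xi_k)-1. \tag{19}$$

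By induction over the blocks, the run remains in $\Omega_{M-1}$. It does not stop, because $G_k^TF_k=\psi(x_k)\nabla\psi(x_{k_i})\ne0$ in block $i$.

Theorem 2.1, (17) and monotonicity give $\psi(x_k)\to0$. Hence $dist(x_k,X^*)\to0$ and $\Phi(\xi_k)\to\infty$. By (18), (19) and Lemma 4.2, $\{\xi_{k_i}\}$ does not converge. ■

The same spiral gives an obstruction that is independent of the parameter rule.

**Theorem 4.2:** There is a $C^\infty$ map $F:\mathbb R^3\to\mathbb R^3$ satisfying Assumptions 2.1 and 3.1 with $\gamma=1/4$ and having the following property. For every $t$, there are starting points arbitrarily close to $x^*$ from which no sequence satisfying (a) and (b) converges to a solution.

(a) $x_{k+1}\in\{x_k,x_k+d_k\}$ and $\|F_{k+1}\|\le\|F_k\|$, where $d_k$ solves (5) with an arbitrary $\lambda_k>0$.

(b) The iterations form blocks of length at most $t$, and $G_k$ is the Jacobian at the first point of the current block.

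*Proof:* Take $F=(w^2-y^2,0,0)^T$, with the same $w$, $x^*$, $b$ and cutoff. Then $dist(x,X^*)\le\ell:=\big||y|-w\big|$.

If $|y|\le w/2$, then $\|J^TF\|\ge\frac32w^3\|\nabla w\|\ge\ell^4$. If $|y|\ge w/2$, then $\ell\le|y|$ and $\|J^TF\|\ge2|y||w^2-y^2|\ge2\ell^3$. This proves (9).

Start at $(\xi_1,0)$ with $\Phi(\xi_1)$ large. The plane $y=0$ is invariant. By (16) and (a), a block starting at $(\xi,0)$ moves by at most

$$\frac{tw^2}{\|\nabla(w^2)\|}\le\frac t{\Phi(\xi)}<\frac1{2\rho}.$$

Thus the iterates stay outside the circle, and $\Phi(\xi_k)$ is nondecreasing. Convergence to a solution would imply $\Phi(\xi_k)\to\infty$, contrary to Lemma 4.2. ■

### C. A rotating residual above order 1/4

Now suppose that $\eta+2\delta>1$. Then $q=1/\gamma^*\in(3,4)$ and $\eta+q\delta/2=5-q$. Put $\nu=2/(4-q)>2$ and $\beta=\nu/2-1>0$. These numbers satisfy

$$\nu q/2=2\nu-1,\qquad\nu\eta+(2\nu-1)\delta=\nu+2. \tag{20}$$

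Write $x=(u,z,y)\in\mathbb R\times\mathbb R^2\times\mathbb R$ and $E(T)=(\cos T,\sin T)^T$. Set $\Lambda_0=\mu_0\nu^\delta$ and $S_0=\Lambda_0/t$. For $u>0$ and a radius $R$ chosen below, define

$$T=-\log u,\qquad v=z-RE(T),\qquad\theta=u^{-\beta}\left(\frac{S_0}\beta+\frac{\|v\|^2}2\right).$$

Differentiation gives

$$\frac{\partial\theta}{\partial u}=-u^{-\nu/2}S,\qquad\nabla_z\theta=u^{-\beta}v,\qquad S:=S_0+\frac\beta2\|v\|^2-Rv^TE'(T).$$

Fix $R\in(0,1/100]$ so small that $R^2\le\Lambda_0$ and, whenever $\|v\|\le R$,

$$\frac{S_0}2\le S\le2S_0,\qquad\left|\frac{tS}{\Lambda_0+t\|v\|^2}-1\right|\le\frac1{16}. \tag{21}$$

Finally, put $K=4\mu_1\nu^{2+\delta}/S_0^2$.

**Problem 2.** In (15), take $\xi=(u,z)$, $w=\max\{u,0\}^{\nu/2}$ and $\kappa(w)=Kw^2$. For $u>0$ this gives

$$\psi=u^\nu(1+Ky^2)h(y/w),$$

and we set $F=(\psi\cos\theta,\psi\sin\theta,0,0)^T$. For $u\le0$ we set $F=0$.

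On bounded subsets of $\{u>0,\ |y|\le3w\}$, the functions $\theta$ and $y/w$ have first derivatives $O(u^{-\nu/2})$ and second derivatives $O(u^{-\nu})$. Hence $F=O(u^\nu)$, $J=O(u^{\nu/2})$, and the second derivatives of $F$ are essentially bounded. So $J$ is locally Lipschitz, including across $u=0$.

By (20), $w^3\|\nabla w\|=\frac\nu2w^q$. Lemma 4.1 therefore gives (9) with $\gamma=\gamma^*$ on every ball.

In the rest of this section, $o(1)$ refers to $u\to0$ and is uniform in the other variables over the stated ranges.

**Lemma 4.3:** Let a block start at $x=(u,z,y)$, where $u>0$, $|y|<w$, $R/3\le\|v\|\le R$ and $\mu_{k_i}\in[\mu_0,\mu_1]$. Put $\Lambda=\mu_{k_i}\nu^\delta$ and $\omega=u^{\nu-2}$, and evaluate $v$ and $S$ at $x$.

If $u$ is sufficiently small, the block has exactly $t$ steps, each has $r_k>p_3$, and each preserves $|y|<w$. The components of step $j=0,\dots,t-1$ are

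$$\begin{aligned}d_u&=-\omega u\,\frac\nu{S^2}\left(\chi_j+\frac{\|v\|^2}\Lambda+o(1)\right),\\ d_z&=-\omega\,\frac\nu{S\Lambda}\,(v+o(1)),\\ d_y&=-\omega y\left(\frac{2K}\Lambda+o(1)\right),\end{aligned} \tag{22}$$

where $\chi_0=1$ and $\chi_j=0$ for $j\ge1$.

*Proof:* Discard the two zero components of $F$, and use the fixed orthonormal basis $E(\theta(x)),E'(\theta(x))$ for the other two. The frozen Jacobian $G$ then has rows

$$\begin{aligned}g_1^T&=\nabla\psi(x)^T=\left(\nu u^{\nu-1}(1+o(1)),\ 0,\ 2Ku^\nu y\right),\\ g_2^T&=\psi(x)\nabla\theta(x)^T=(1+o(1))\left(-Su^{\nu/2},\ u^{\nu/2+1}v^T,\ 0\right).\end{aligned}$$

By (20), the parameter of the block is $\lambda=\Lambda u^{\nu+2}(1+o(1))$.

We prove the assertions by induction on $j$, together with the statement that at $k=k_i+j$,

$$F_k=\left(u^\nu(1+o(1)),\ u^{\nu+\beta}\left[(1-\chi_j)\frac\nu S+o(1)\right]\right). \tag{23}$$

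For $j=0$ this holds because $F_k=(\psi(x),0)$.

*The step.* Assume (23), and let $d$ solve (5). Introduce scaled unknowns by

$$d=\omega(uU,Z,Y),\qquad F_k+Gd=(u^\nu P,\ u^{\nu+\beta}Q).$$

Divide the two components of the second identity by $u^\nu$ and $u^{\nu+\beta}$. In the equation $G^T(F_k+Gd)+\lambda d=0$, divide the $u$-component by $u^{2\nu-1}$ and the other components by $u^{2\nu}$. Up to $o(1)$ changes in its coefficients and right-hand side, the resulting linear system is

$$\begin{gathered}P=1,\qquad Q=(1-\chi_j)\frac\nu S-SU+v^TZ,\\ \nu P-SQ=0,\qquad Qv+\Lambda Z=0,\qquad\Lambda Y=0.\end{gathered}$$

This system is triangular in the order $P,Q,Z,U,Y$, and its inverse is uniformly bounded. Consequently $P=1+o(1)$, $Q=\nu/S+o(1)$, and

$$Z=-\frac{\nu v}{S\Lambda}+o(1),\qquad-SU+v^TZ=\chi_j\frac\nu S+o(1). \tag{24}$$

These relations give the first two formulas in (22). The exact $y$-equation is $\lambda d_y=-2Ku^{2\nu}yP$, which gives the third. Since $d\ne0$, the algorithm does not stop.

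*The condition $|y|<w$.* By (21), (22) and $R^2\le\Lambda_0$, the step multiplies $w$ by at least $1-\omega(4\nu^2/S_0^2+o(1))$. By the choice of $K$, it multiplies $y$ by a positive factor that is at most $1-\omega(8\nu^2/S_0^2+o(1))$. Thus $|y|<w$ also holds at the trial point.

*The ratio.* At both ends of the step, $h(y/w)=1$. From (22) we obtain

$$Ared_k=u^{2\nu}\omega\,\frac{\nu^2}{S^2}\left(2\chi_j+\frac{2\|v\|^2}\Lambda+o(1)\right).$$

Also $g_1^Td=O(u^\nu\omega)$, and (24) gives $g_2^Td=u^{\nu+\beta}(\chi_j\nu/S+o(1))$. Since $\omega=u^{2\beta}$, (8) yields

$$Pred_k=u^{2\nu}\omega\,\frac{\nu^2}{S^2}\left(\chi_j+\frac{2\|v\|^2}\Lambda+o(1)\right).$$

Because $\|v\|\ge R/3$, it follows that $r_k\ge1-o(1)>p_3$. The step is accepted, and the block continues if $j<t-1$.

*The next residual.* The total displacement from $x$ in the coordinates $(T,z)$ is $O(\omega)$. In these coordinates, the gradient of $\theta$ at $x$ is $u^{-\beta}(S,v)$, and its second derivatives nearby are $O(u^{-\beta})$. Summing (24) over steps $0,\dots,j$ gives

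$$\theta(x_{k+1})-\theta(x)=u^{-\beta}\omega\left(\frac\nu S+o(1)\right)=u^\beta\left(\frac\nu S+o(1)\right).$$

This angle tends to zero, and $\psi(x_{k+1})=u^\nu(1+o(1))$. Taking its cosine and sine proves (23) for $j+1$. ■

Lemma 4.3 says that $z$ moves toward the point $RE(T)$, which itself travels around a circle as $u$ decreases.

*Proof of Theorem 4.1 when $\eta+2\delta>1$:* Let

$$\zeta(T)=\frac R{\sqrt2}E(T-\pi/4),\qquad a=z-\zeta(T).$$

Then $\zeta'=RE-\zeta$, $\|\zeta'\|=R/\sqrt2$ and $v=a-\zeta'$. Thus $\|a\|<R/4$ implies $R/3\le\|v\|\le R$.

Take $x^*=(0,\zeta(0),0)$ and, for a small $u_0>0$,

$$\Omega=\{(u,z,y):0<u<u_0,\ |y|<w,\ \|a\|<R/8\}.$$

This set is open, and its closure contains $x^*$.

Let $x_1\in\Omega$. Lemma 4.3 applies as long as the blocks start with $\|a\|<R/4$. In these blocks $u$ decreases and every ratio exceeds $p_3$. By (6), $\mu_k$ reaches $\mu_0$ after a number of steps independent of $u_0$. These initial blocks change $a$ by $O(u_0^{\nu-2})$, so they preserve $\|a\|<R/4$ when $u_0$ is small.

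For every later block, $\Lambda=\Lambda_0$. Summing (22) gives the increments

$$\Delta T=\omega\frac\nu{S^2}\left(1+\frac{t\|v\|^2}{\Lambda_0}+o(1)\right),\qquad\Delta z=-\Delta T\,(\sigma v+o(1)), \tag{25}$$

where $\sigma=tS/(\Lambda_0+t\|v\|^2)$. Hence

$$\Delta a=-\Delta T\,\big(a+(\sigma-1)v+o(1)\big).$$

By (21), for small $u_0$,

$$\|a+\Delta a\|\le(1-\Delta T)\|a\|+\Delta T\,\frac R8<\frac R4.$$

Therefore Lemma 4.3 applies to every block. The run does not stop, and it remains in $N(x^*,b/4)$ because $2R<b/4$ and $u_0$ is small.

If $u$ had a positive limit, (25) would bound $\Delta T$ below by a positive constant, which is impossible. Thus $u\to0$ and $dist(x_k,X^*)\to0$.

Finally, $T\to\infty$ and $\Delta T\to0$, so the points $\zeta(T_{k_i})$ accumulate at every point of the circle of radius $R/\sqrt2$. A limit of $\{z_{k_i}\}$ would have to lie within $R/4$ of every point of that circle. No such point exists, so $\{x_k\}$ does not converge. ■

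In Problem 2, $\phi$ is independent of $z$ near $x^*$, so gradient steps there never change $z$. Moreover, Lemma 3.1 gives a Łojasiewicz inequality for $\phi$ with exponent $q/4<1$. The circling is caused by the matrix $G_k^TG_k$ in (5), and the ratio test accepts every step.

## V. Conclusions

For systems with a bounded and Lipschitz continuous Jacobian in dimension at least four, the Hölderian gradient error bound guarantees local convergence of the nonterminating runs of Algorithm 1 exactly when $\gamma>\max\{1/4,(2+\delta)/(10-2\eta)\}$.

The smallest possible threshold for a monotone LM method with bounded Jacobian reuse is $1/4$. Among the gradient rules, it is attained exactly when $\delta\le1/2$, so the value $\delta=1/2$ used in the experiments of [12] is the largest exponent that attains it. The residual rule $\lambda_k=\mu_k\|F_k\|$ also attains it.

The obstruction at $1/4$ persists for $C^\infty$ systems. Problem 2 has only a Lipschitz Jacobian, and we have not determined whether more smoothness lowers the second term of the threshold.
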